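\documentclass{article}
\usepackage{amsmath,amssymb,latexsym,times}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\newcommand{\imp}{\rightharpoonup}
\newcommand{\coi}{\leftharpoondown}
\newcommand{\no}{{\rceil}}
\newcommand{\co}{{\lfloor}}
\newcommand{\wD}{{\lozenge}}
\newcommand{\wB}{{\square}}
\newcommand{\bD}{{\blacklozenge}}
\newcommand{\bB}{{\blacksquare}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dR}{\langle R\rangle}
\newcommand{\bR}{[R]}
\newcommand{\allup}{[{\leq}]}
\newcommand{\alldn}{[{\geq}]}
\newcommand{\somedn}{\langle{\geq}\rangle}
\newcommand{\Fo}{\mathbf{Fo}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\tp}{\mathtt{tp}}
\begin{document}
\title{The interpolation closure of\\ four intuitionistic modal connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
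\maketitle

\begin{abstract}
We consider the sixteen extensions of bi-intuitionistic logic by a subset of the modal connectives $\wD$, $\wB$, $\bD$ and $\bB$ of Balbiani and Gencer, interpreted over all birelational frames.
We prove that each has a least extension with Craig interpolation, among its extensions by connectives invariant under surjective bounded morphisms.
Eight of them need no new connective and three need one or two.
For the other five, which contain at least three of the four connectives, no set of invariant connectives of bounded arity yields either Craig interpolation or Beth definability.
We describe the sixteen least extensions and show that they are decidable and have the Beth property.
\end{abstract}

Intuitionistic modal logics. Dual implication. Craig interpolation. Beth definability. Arity of connectives. Saturated models.

\section{Introduction}

In a structure $(W,\leq,R)$ with $\leq$ a preorder, a formula can be required to hold at some $R$-successor of a world or at all of them.
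Either requirement can be made hereditary by imposing it at some smaller world or at all greater worlds.
The four outcomes are the connective $\wD$ of P\v{r}enosil~\cite{Pr}, the connective $\wB$ used by Fischer Servi~\cite{FS}, the connective $\bD$ of Wijesekera~\cite{Wi} and the connective $\bB$ introduced by Balbiani and Gencer~\cite{BG}.
The latter authors add all four to bi-intuitionistic logic, axiomatize the logic $\mathbf{L}_{\min}$ of all frames, and show that none of the four is explicitly definable from the others.

Their list of connectives is closed under duality.
There is a second sense in which a list may be closed: what it can specify with the help of auxiliary atoms, it should be able to express without them.
The Craig interpolation property and the Beth definability property are the usual ways of making this precise.
We therefore ask: {\em which sets of the four connectives are closed in this second sense, and which further connectives do the other sets force upon us?}

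We answer this question over the class of all frames, with dual implication in the base language.
A new connective may be any operation on upsets that is invariant under surjective bounded morphisms; it need not be first-order definable.
Every $\Sigma\subseteq\{\wD,\wB,\bD,\bB\}$ turns out to have a least extension $\Sigma^{*}$ with interpolation, and there are three cases (Proposition~\ref{main}).
\begin{itemize}
\item The empty set, the four singletons and the pairs $\{\wB,\bD\}$, $\{\wD,\bB\}$ and $\{\bD,\bB\}$ have both properties.
\item The pairs $\{\wD,\wB\}$, $\{\wD,\bD\}$ and $\{\wB,\bB\}$ have neither.
The first is repaired by two ternary connectives and each of the others by one binary connective.
\item Sets of three or four connectives have neither property, and no connectives of bounded arity can restore either one.
\end{itemize}
Thus the language of $\mathbf{L}_{\min}$ forces infinitely many new connectives.
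Its closure is nevertheless decidable, and strictly weaker than the hereditary part of the classical modal language of $\leq$, $\geq$ and $R$.

The case $\Sigma=\emptyset$ of interpolation is due to Kowalski and Ono~\cite{KO}.\footnote{See~\cite{LTGC} for a proof by nested sequents.}
Dalmonte~\cite{Da} proves interpolation for Wijesekera-style logics, whose language has $\wB$ and $\bD$ but no dual implication.
For Fischer Servi's $\mathbf{IK}$, whose frames satisfy two confluence conditions, a failure of interpolation is reported in~\cite{ABL}.
We are not aware of earlier work on least extensions with interpolation for intuitionistic modal languages.

Closing a logic under interpolants is an idea from abstract model theory~\cite{MSS}, where obstructions in terms of the arity of generalized quantifiers are also known~\cite{Ca,He}.
It was applied to modal logics and to fragments of first-order logic in~\cite{ABM,tC,tCC}.
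From this tradition we take the method of forcing an operation into a language by exhibiting an implication whose only interpolant it is.
Our positive results adapt the amalgamation of saturated models along a bisimulation~\cite{ABN}.
Equivalence in our languages need not be a bisimulation for $R$, so each amalgamated world carries a chosen set of successors, like the segments of~\cite{Wi} and the clips of~\cite{BG}.

Sections~\ref{syntax} and~\ref{relativized} define the languages.
Sections~\ref{examples} and~\ref{arity} contain the negative results.
Sections~\ref{links}--\ref{amalgam} prove that $\Sigma^{*}$ has both properties, and Section~\ref{minimality} proves that it is least.
Section~\ref{classification} collects the results.

For $S\subseteq W$, we write $\up S$ and $\dn S$ for the upward and downward closures of $S$, and $R(S)$ for the set of $R$-successors of its members.
Braces around singletons are omitted.
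The set $S$ is an {\em upset}\/ if $\up S=S$, and {\em convex}\/ if $\up S\cap\dn S=S$.
The words ``above'' and ``below'' refer to $\leq$ and are not strict.
A {\em dead end}\/ is a world without $R$-successors.

\section{Syntax and semantics}\label{syntax}

\subsection{Frames and models}

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation.
A {\em model}\/ adds a valuation $V$ assigning an upset to each of countably many atoms.
We keep the notation of~\cite{BG}.
The connectives $\top$, $\bot$, $\vee$ and $\wedge$ are evaluated locally, and
\begin{itemize}
\item $s\models A\imp B$ iff every $t\geq s$ satisfying $A$ satisfies $B$,
\item $s\models A\coi B$ iff some $t\leq s$ refutes $A$ and satisfies $B$,
\item $s\models\wD A$ iff for some $t\leq s$, $A$ holds somewhere in $R(t)$,
\item $s\models\wB A$ iff for every $t\geq s$, $A$ holds throughout $R(t)$,
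\item $s\models\bD A$ iff for every $t\geq s$, $A$ holds somewhere in $R(t)$,
\item $s\models\bB A$ iff for some $t\leq s$, $A$ holds throughout $R(t)$.
\end{itemize}
We abbreviate $A\imp\bot$ by $\no A$ and $A\coi\top$ by $\co A$.
A formula is {\em true in a model}\/ if it holds at all its worlds, and {\em valid}\/ if it is true in all models.
Two formulas are {\em equivalent}\/ if they have the same truth set in every model.

\subsection{Connectives and signatures}

A map $h$ between frames is a {\em bounded morphism}\/ if, for each of the relations $\leq$, $\geq$ and $R$ and each world $s$, it maps the successors of $s$ onto the successors of $h(s)$.
A {\em $k$-ary connective}\/ $\nabla$ assigns to every frame a $k$-ary operation on its upsets, in such a way that
\[
\nabla(h^{-1}U_{1},\ldots,h^{-1}U_{k})=h^{-1}\nabla(U_{1},\ldots,U_{k})
\]
for all surjective bounded morphisms $h$.
All the operations above are connectives.

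A {\em signature}\/ is a set $\Sigma$ of connectives.
The set $\Fo(\Sigma)$ of {\em $\Sigma$-formulas}\/ is generated from the atoms by $\imp$, $\coi$, $\top$, $\bot$, $\vee$, $\wedge$ and the members of $\Sigma$.
A formula is {\em over $P$}\/ if its atoms lie in $P$.
We write $\Sigma\preceq\Sigma'$ if every $\Sigma$-formula is equivalent to a $\Sigma'$-formula.
The latter can be chosen without additional atoms, since these may be replaced by $\bot$.
Two signatures are {\em equivalent}\/ if $\preceq$ holds in both directions.
Let $\Sigma_{4}=\{\wD,\wB,\bD,\bB\}$.

\subsection{The Craig and Beth properties}

A signature $\Sigma$ has the {\em Craig property}\/ if for every valid $\Sigma$-formula $A\imp B$ there is a $\Sigma$-formula $C$, over the atoms common to $A$ and $B$, such that $A\imp C$ and $C\imp B$ are valid.

Let $q\notin P$.
A formula $\Theta$ over $P\cup\{q\}$ {\em implicitly defines $q$}\/ if any two models on the same frame that make $\Theta$ true and agree on $P$ also agree on $q$.
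The signature $\Sigma$ has the {\em Beth property}\/ if for every such $\Theta\in\Fo(\Sigma)$, some $\Sigma$-formula over $P$ has the same truth set as $q$ in every model in which $\Theta$ is true.

\subsection{Duality}

As in~\cite{BG}, the model $M^{\tr}$ is obtained from $M$ by reversing $\leq$ and complementing the valuation.
The {\em dual}\/ $\nabla^{\tr}$ of a connective sends $U_{1},\ldots,U_{k}$ to the complement of $\nabla(W\setminus U_{1},\ldots,W\setminus U_{k})$, computed in $(W,\geq,R)$.
Duality exchanges $\imp$ and $\coi$, $\top$ and $\bot$, $\vee$ and $\wedge$, $\wD$ and $\wB$, $\bD$ and $\bB$.
It extends to formulas and signatures, and $M,s\models A^{\tr}$ iff $M^{\tr},s\not\models A$.

\begin{proposition}\label{duality}
The map $\Sigma\mapsto\Sigma^{\tr}$ preserves arities, the relation $\preceq$, the Craig property and the Beth property.
\end{proposition}
\begin{proof}
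The formula $A\imp B$ is valid iff $B^{\tr}\imp A^{\tr}$ is valid, and $\Theta$ is true in $M^{\tr}$ iff $\no\Theta^{\tr}$ is true in $M$.
So duality carries equivalences, interpolants, implicit definitions and explicit definitions to objects of the same kind.
\end{proof}

\section{Relativized connectives}\label{relativized}

\subsection{Tests}

A {\em test}\/ is built from formulas by the classical connectives $\neg$, $\wedge$, $\vee$, $\rightarrow$ and the classical modalities $\dR$ and $\bR$ of the relation $R$.
Tests are evaluated classically at each world, so their truth sets need not be upsets.
A test is {\em Boolean}\/ if it is built from formulas without using $\dR$ or $\bR$.
Two Boolean tests play a special role:
\[
\sigma^{+}=\bD\top\quad\mbox{(no dead end above)},\qquad
\sigma^{-}=\neg\bB\bot\quad\mbox{(no dead end below)}.
\]
A Boolean test $\alpha$ can be written both as $\bigwedge_{i}(A_{i}\rightarrow B_{i})$ and as $\bigvee_{j}(\neg C_{j}\wedge D_{j})$, with formulas $A_{i},B_{i},C_{j},D_{j}$.
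We define the {\em formulas}
\[
\allup\alpha=\bigwedge\nolimits_{i}(A_{i}\imp B_{i}),\qquad
\somedn\alpha=\bigvee\nolimits_{j}(C_{j}\coi D_{j}).
\]
The first says that $\alpha$ holds everywhere above, and the second that it holds somewhere below.
We write $\alldn\alpha$ for the Boolean test $\neg\somedn\neg\alpha$.

\subsection{Relativization}

For a Boolean test $\alpha$ and a test $\beta$, let
\begin{itemize}
\item $s\models\wD_{\alpha}\beta$ iff some $t\leq s$ satisfies $\alpha\wedge\dR\beta$,
\item $s\models\wB_{\alpha}\beta$ iff every $t\geq s$ satisfies $\alpha\rightarrow\bR\beta$,
\item $s\models\bD_{\alpha}\beta$ iff every $t\geq s$ satisfies $\alpha\rightarrow\dR\beta$,
\item $s\models\bB_{\alpha}\beta$ iff some $t\leq s$ satisfies $\alpha\wedge\bR\beta$.
\end{itemize}
Such an expression is hereditary and invariant under bounded morphisms.
If it contains $k$ atoms, it therefore defines a $k$-ary connective.
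The original formulas $\nabla A$ with $\nabla\in\Sigma_{4}$ are called {\em plain}, and we also write them $\nabla_{\top}A$.

The following terms let us treat the four cases together.
The last column says when a set $Y$ of worlds {\em triggers}\/ the formula $G$.
\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
$G$&colour&direction&$Y$ triggers $G$ if\\
\hline
$\wD_{\alpha}\beta$&white&downward&$\beta$ holds somewhere in $Y$\\
$\wB_{\alpha}\beta$&white&upward&$\beta$ fails somewhere in $Y$\\
$\bD_{\alpha}\beta$&black&upward&$\beta$ fails throughout $Y$\\
$\bB_{\alpha}\beta$&black&downward&$\beta$ holds throughout $Y$\\
\hline
\end{tabular}
\end{center}
A {\em witness}\/ of $G$ is a world $t\models\alpha$ such that $R(t)$ triggers $G$.
An upward formula is {\em active at $s$}\/ if it has a witness above $s$, that is, if it is false at $s$.
A downward formula is {\em active at $s$}\/ if it has a witness below $s$, that is, if it is true at $s$.
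A set triggers a white formula iff one of its singletons does.
If a set triggers a black formula then so do all its subsets.

\subsection{The signatures $\Sigma^{*}$}

Let $\Sigma\subseteq\Sigma_{4}$.
If $\{\wD,\wB\}\subseteq\Sigma$, let $\gamma$ be $\bot$, $\sigma^{+}$, $\sigma^{-}$ or $\sigma^{+}\vee\sigma^{-}$ according as $\Sigma\cap\{\bD,\bB\}$ is $\emptyset$, $\{\bD\}$, $\{\bB\}$ or $\{\bD,\bB\}$.
Otherwise, let $\gamma=\bot$.
The {\em $\gamma$-tests}\/ are generated from formulas by the classical connectives and the operation $\beta\mapsto\gamma\wedge\dR\beta$.
When $\gamma=\bot$, they amount to the Boolean tests.

The {\em critical pairs}\/ are $\{\wD,\wB\}$, $\{\wD,\bD\}$ and $\{\wB,\bB\}$.
Every subset of $\Sigma_{4}$ with at least three elements includes one.
The signature $\Sigma^{*}$ consists of $\Sigma$ and all the connectives in Table~\ref{closure}.
There, $D$ is an atom, $\alpha$ and $\alpha'$ are Boolean tests generated from atoms, and $\beta$ is a $\gamma$-test generated from atoms.
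In $\Fo(\Sigma^{*})$, these atoms may be replaced by arbitrary $\Sigma^{*}$-formulas.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|}
\hline
$\Sigma$&connectives added in $\Sigma^{*}$\\
\hline
includes no critical pair&none\\
$\{\wD,\bD\}$&$\bD_{\alpha\wedge\sigma^{+}}D$\\
$\{\wB,\bB\}$&$\bB_{\alpha\wedge\sigma^{-}}D$\\
$\{\wD,\bD,\bB\}$&$\bD_{\alpha\wedge\sigma^{+}}D$,\quad $\bB_{\alpha\wedge\sigma^{+}\wedge\sigma^{-}}\alpha'$\\
$\{\wB,\bD,\bB\}$&$\bB_{\alpha\wedge\sigma^{-}}D$,\quad $\bD_{\alpha\wedge\sigma^{+}\wedge\sigma^{-}}\alpha'$\\
includes $\{\wD,\wB\}$&$\wD_{\alpha}\beta$,\quad $\wB_{\alpha}\beta$,\quad $\bD_{\alpha\wedge\gamma}\beta$,\quad $\bB_{\alpha\wedge\gamma}\beta$\\
\hline
\end{tabular}
\caption{The sixteen signatures $\Sigma^{*}$.}\label{closure}
\end{center}
\end{table}

\begin{proposition}\label{selfdual}
The signatures $(\Sigma^{*})^{\tr}$ and $(\Sigma^{\tr})^{*}$ are equivalent.
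\end{proposition}
\begin{proof}
Let $\tilde{\beta}$ result from a test $\beta$ by replacing each constituent formula $A$ by $\neg A^{\tr}$.
Then $\beta$ holds at $s$ in $M^{\tr}$ iff $\tilde{\beta}$ holds at $s$ in $M$.
Up to equivalence, this operation exchanges $\sigma^{+}$ and $\sigma^{-}$, and the dual of $\nabla_{\alpha}\beta$ is $(\nabla^{\tr})_{\tilde{\alpha}}\neg\tilde{\beta}$.
This turns the entry for $\Sigma$ in Table~\ref{closure} into the entry for $\Sigma^{\tr}$.
\end{proof}

\begin{proposition}\label{finite}
The signatures $\{\wD,\bD\}^{*}$, $\{\wB,\bB\}^{*}$ and $\{\wD,\wB\}^{*}$ are respectively equivalent to
\[
\{\wD,\bD,\ \bD_{\neg p\wedge\sigma^{+}}q\},\quad
\{\wB,\bB,\ \bB_{p\wedge\sigma^{-}}q\},\quad
\{\wD,\wB,\ \wB_{\neg p}(q\rightarrow r),\ \wD_{p}(\neg q\wedge r)\}.
\]
\end{proposition}
\begin{proof}
For $\nabla\in\{\wB,\bD\}$, the formula $\nabla_{\alpha\vee\alpha'}\beta$ is equivalent to $\nabla_{\alpha}\beta\wedge\nabla_{\alpha'}\beta$.
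If $A$ is a formula then $\nabla_{A\wedge\alpha}\beta$ is equivalent to $A\imp\nabla_{\alpha}\beta$.
Moreover, $\wB_{\alpha}$ distributes over conjunctions of tests.
It now suffices to put subscripts in disjunctive normal form and arguments of $\wB_{\alpha}$ in conjunctive normal form.
The downward connectives are treated dually.
For $\{\wD,\wB\}$ we have $\gamma=\bot$, so the added black connectives are constants.
\end{proof}

\section{Implicit definitions: the critical pairs}\label{examples}

All our negative results use the same criterion.

\begin{proposition}\label{sandwich}
Let $\Sigma\preceq\Sigma'$ and let $q_{0},\ldots,q_{n}$ be atoms outside a finite set $P$.
For each $i\leq n$, let $E_{i},F_{i}$ be $\Sigma$-formulas over $P\cup\{q_{0},\ldots,q_{n}\}$ and let $G_{i}$ be a formula over $P$ in any signature, such that $E_{i}\imp G_{i}$ and $G_{i}\imp F_{i}$ are valid.
Suppose that in some model $M$,
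\begin{itemize}
\item $q_{i}$, $E_{i}$ and $F_{i}$ have the same truth set, for each $i$,
\item no $\Sigma'$-formula over $P$ has the same truth set as $q_{0}$.
\end{itemize}
Then $\Sigma'$ has neither the Craig property nor the Beth property.
\end{proposition}
\begin{proof}
Let $F'_{0}$ result from $F_{0}$ by replacing each $q_{i}$ by a new atom $q'_{i}$.
Then $E_{0}\imp F'_{0}$ is valid.
An interpolant would be over $P$.
Giving $q'_{i}$ the value of $q_{i}$ in $M$, we see that it would have the truth set of $q_{0}$.

Let $\Theta=\bigwedge_{i}((q_{i}\imp E_{i})\wedge(F_{i}\imp q_{i}))$.
It is true in $M$, and in any model in which it is true, each $q_{i}$ has the truth set of $G_{i}$.
Hence $\Theta$ implicitly defines $q_{n}$ from $P\cup\{q_{0},\ldots,q_{n-1}\}$.
If $\Sigma'$ has the Beth property, substitute an explicit definition for $q_{n}$ in $\Theta$.
The result is still true in $M$ and still forces $q_{i}$ to have the truth set of $G_{i}$ for $i<n$.
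Repeating this step, we obtain a definition of $q_{0}$ over $P$ that is correct in $M$, a contradiction.
\end{proof}

\begin{proposition}\label{pairs}
No critical pair has the Craig property or the Beth property.
\end{proposition}
\begin{proof}
We apply Proposition~\ref{sandwich} with $n=0$ and $q_{0}=q$.

{\bf 1)} For $\{\wD,\wB\}$, let
\[
E=\wB(q\vee p_{2})\wedge\no\wD(q\wedge p_{1}),\quad
G=\wB_{\top}(p_{1}\rightarrow p_{2}),\quad
F=\wB(q\vee p_{1})\imp\wB(q\vee p_{2}).
\]
If $s\models E$ then a world in $R(\up s)$ satisfying $p_{1}$ refutes $q$, and so satisfies $p_{2}$.
Thus $E\imp G$ is valid, and clearly so is $G\imp F$.

Let $W=\{0,1,2\}\times\{0,1\}$, with $(j,e)\leq(j',e')$ iff $j\leq j'$ and $e=e'$.
Let $p_{m}$ hold where $j\geq m$ and $q$ where $e=1$.
For all $j$, put
\[
R(j,1)=\{(0,1),(2,0)\},\qquad R(j,0)=\{(0,1),(1,0),(2,0)\}.
\]
Both $E$ and $F$ hold exactly where $e=1$.
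Every world has a successor with $j=0$ and a successor with $j=2$.
Hence each member of $\Sigma_{4}$ sends each set $\{(j,e):j\geq m\}$, $0\leq m\leq3$, to $\emptyset$ or $W$.
These four sets are also closed under the non-modal connectives, and $V(q)$ is not among them.

{\bf 2)} For $\{\wD,\bD\}$, let
\[
E=\bD(p\vee q)\wedge(\wD q\imp p),\quad
G=\bD_{\neg p}p,\quad
F=(p\imp\bD(p\vee q))\imp\bD(p\vee q).
\]
If $s\models E$ and $t\geq s$ refutes $p$, then $t$ has a successor satisfying $p\vee q$ and none satisfying $q$.
So $E\imp G$ is valid.
If $G$ and $p\imp\bD(p\vee q)$ hold at $s$, then each $t\geq s$ has a successor satisfying $p\vee q$, whether or not $t\models p$.
So $G\imp F$ is valid.

Take five worlds, with the preorder generated by $x\leq x'$ and $y_{0}\leq y_{1}\leq y_{0}\leq y'$.
Put $V(p)=\{x',y'\}$, $V(q)=\{x,x'\}$ and
\[
R(x')=R(y')=\{x\},\qquad R(x)=R(y_{1})=\{y'\},\qquad R(y_{0})=\{y_{0}\}.
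\]
Both $E$ and $F$ have truth set $\{x,x',y'\}$.
Hence $\no\co E$ and $\no\co F$ have truth set $V(q)$.
The model has no dead end, $\wD p$ holds everywhere and $\bD p$ holds nowhere.
It follows that every $\{\wD,\bD\}$-formula over $\{p\}$ has truth set $\emptyset$, $V(p)$ or $W$.
As $\no\co$ is monotone, Proposition~\ref{sandwich} applies to $\no\co E$, $\no\co G$ and $\no\co F$.

{\bf 3)} The case of $\{\wB,\bB\}$ follows by Proposition~\ref{duality}.
\end{proof}

The first example does not use $\coi$, and the argument applies to any class containing its frame.
In that frame, comparable worlds have the same successors, so it is forward and downward confluent in the sense of~\cite{BG}.
Thus the logics $\mathbf{FIK}$~\cite{FIK} and $\mathbf{LIK}$~\cite{LIK} also lack both properties.

\section{Implicit definitions: connectives of bounded arity}\label{arity}

\begin{proposition}\label{unbounded}
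Let $\Sigma\subseteq\Sigma_{4}$ have at least three elements.
If $\Sigma\preceq\Sigma'$ and the arities in $\Sigma'$ are bounded, then $\Sigma'$ has neither the Craig property nor the Beth property.
\end{proposition}
\begin{proof}
By duality, we may assume that $\Sigma$ includes $\{\wD,\wB,\bD\}$ or $\{\wB,\bD,\bB\}$.
Let $k\geq2$ bound the arities.
Choose $r$ with $\binom{r+1}{k+2}\geq2r+1$, and put $n=2r$ and $I=\{0,\ldots,n\}$.
Choose pairwise distinct sets $J_{0},\ldots,J_{n}\subseteq I$, each consisting of $k+2$ even numbers.

Let $P=\{p_{1},\ldots,p_{n}\}$.
Put $L_{0}=\top$, $L_{j}=p_{1}\wedge\ldots\wedge p_{j}$ for $1\leq j\leq n$, and $L_{n+1}=\bot$.
In any model, each world satisfies $L_{j}\wedge\neg L_{j+1}$ for exactly one $j\in I$, called its {\em level}.
For $J\subseteq I$, let
\[
A_{J}=\bigvee_{j\in J}(\no q_{j}\wedge L_{j}),\qquad
B=\bigvee_{j\in I}(\no q_{j}\wedge L_{j+1}).
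\]
If a world refutes $B$ and satisfies $\no q_{j}\wedge L_{j}$, then its level is $j$.
Hence:
\begin{center}
$(\ast)$\quad a world satisfying $A_{I}\wedge\neg B$ satisfies $A_{J}$ iff its level is in $J$.
\end{center}
For $i\in I$, define
\begin{align*}
G_{i}&=\bD_{\top}\bigvee\nolimits_{j\in J_{i}}(L_{j}\wedge\neg L_{j+1}),\\
F_{i}&=\wB A_{I}\imp\bD(B\vee A_{J_{i}}),\\
E_{i}&=
\begin{cases}
\bD A_{J_{i}}\wedge\no\wD B&\mbox{if }\wD\in\Sigma,\\
\wB A_{I}\wedge\no\bB(B\vee A_{I\setminus J_{i}})&\mbox{otherwise.}
\end{cases}
\end{align*}
In both cases, if $s\models E_{i}$ then every $t\geq s$ has a successor satisfying $A_{J_{i}}\wedge\neg B$.
By $(\ast)$, both $E_{i}\imp G_{i}$ and $G_{i}\imp F_{i}$ are valid.

Let $\mathcal{K}$ be the set of subsets of $I$ with at most $k+1$ elements, and let $\mathcal{K}_{i}=\mathcal{K}\cup\{J_{i}\}$.
The worlds of $M$ are the triples $(i,j,K)$ with $i,j\in I$ and $K\in\mathcal{K}_{i}$.
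We put
\begin{itemize}
\item $(i,j,K)\leq(i',j',K')$ iff $i=i'$ and $j\leq j'$,
\item $R(i,j,K)=\{(l,l,\emptyset):l\in I\setminus K\}$,
\item $(i,j,K)\models p_{m}$ iff $j\geq m$, and $(i,j,K)\models q_{m}$ iff $i\neq m$.
\end{itemize}

\begin{claim}
In $M$, the formulas $q_{m}$, $E_{m}$ and $F_{m}$ have the same truth set.
\end{claim}
\begin{proof}
The world $(l,l,\emptyset)$ refutes $B$, and it satisfies $A_{J}$ iff $l\in J$.
So $\wB A_{I}$ and $\no\wD B$ hold everywhere.
Each of $E_{m}$ and $F_{m}$ therefore holds at $(i,j,K)$ iff no member of $\mathcal{K}_{i}$ includes $J_{m}$.
By the choice of cardinalities, this means $i\neq m$.
\end{proof}

Call the sets $\{(i,j,K):j\geq m\}$, for $0\leq m\leq n+1$, {\em thresholds}.

\begin{claim}
Every connective of arity at most $k$ sends thresholds to thresholds.
\end{claim}
\begin{proof}
The arguments cut $I$ into at most $k+1$ nonempty intervals.
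Let $[j]$ be the interval containing $j$, and let $K^{\circ}$ be the set of intervals included in $K$.
Since $J_{i}$ contains no consecutive numbers, $J_{i}^{\circ}$ consists of singletons.
Their union $K$ belongs to $\mathcal{K}$ and satisfies $K^{\circ}=J_{i}^{\circ}$.
So the set $\mathcal{K}^{\circ}=\{K^{\circ}:K\in\mathcal{K}_{i}\}$ does not depend on $i$.

Consider the frame whose worlds are the pairs $(\iota,\kappa)$, with $\iota$ one of the intervals and $\kappa\in\mathcal{K}^{\circ}$.
Preorder it by the first coordinate, and let the successors of $(\iota,\kappa)$ be the pairs $(\iota',\emptyset)$ with $\iota'\notin\kappa$.
Let $h(i,j,K)=([j],K^{\circ})$.
By the preceding paragraph, $h$ is surjective and satisfies the bounded morphism conditions for $\leq$ and $\geq$.
It satisfies the condition for $R$, because an interval meets $I\setminus K$ iff it is not in $K^{\circ}$.

The arguments are inverse images of upsets under $h$, so the value of the connective is one too.
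Every such inverse image is a threshold.
\end{proof}

Consequently, the truth set of every $\Sigma'$-formula over $P$ is a threshold.
The truth set of $q_{0}$ is not, so Proposition~\ref{sandwich} applies.
\end{proof}

\section{Types and links}\label{links}

In this section and the next two, $\Sigma\subseteq\Sigma_{4}$, formulas are $\Sigma^{*}$-formulas and tests are $\gamma$-tests.
By Propositions~\ref{duality} and~\ref{selfdual}, we may assume that {\em either $\{\wD,\wB\}\subseteq\Sigma$ or $\wB\notin\Sigma$.}

Formulas and tests express first-order conditions on a world.
We fix a set $P$ of atoms and an {\em $\omega$-saturated}\/ model $M=(W,\leq,R,V)$.
This means that a set of first-order conditions on one world, with finitely many parameters, is satisfiable in $M$ whenever its finite subsets are.
Every model has an $\omega$-saturated elementary extension~\cite{Ho}.

Let $\tp(s)$ be the set of formulas over $P$ true at $s$.
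We write $s\approx t$ if $\tp(s)=\tp(t)$, and $s\simeq t$ if $s$ and $t$ satisfy the same tests over $P$.
Thus $\simeq$ is included in $\approx$, and they coincide when $\wB\notin\Sigma$.

\begin{proposition}\label{order}
If $\tp(s)\subseteq\tp(t)$ then there are $t'\geq s$ with $t'\approx t$ and $s'\leq t$ with $s'\approx s$.
\end{proposition}
\begin{proof}
Let $A,B$ be over $P$.
If $t$ satisfies $A$ and refutes $B$, then $A\imp B$ is false at $t$, hence at $s$.
So some world above $s$ satisfies $A$ and refutes $B$, and saturation gives $t'$.
If $s$ satisfies $A$ and refutes $B$, then $B\coi A$ is true at $s$, hence at $t$, and saturation gives $s'$.
\end{proof}

In particular, if $s_{1}\approx s_{2}$ then each world above (below) $s_{1}$ is $\approx$-related to a world above (below) $s_{2}$.

\begin{proposition}\label{successors}
Let $t,v\in W$.
\begin{enumerate}
\item If each test over $P$ true throughout $R(t)$ is true at $v$, then $u\simeq v$ for some $u\in R(t)$.
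\item If each formula over $P$ true throughout $R(t)$ is true at $v$, then $\tp(u)\subseteq\tp(v)$ for some $u\in R(t)$.
\item If each formula over $P$ false throughout $R(t)$ is false at $v$, then $\tp(v)\subseteq\tp(u)$ for some $u\in R(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Item~1, each finite conjunction of tests over $P$ true at $v$ holds somewhere in $R(t)$.
In Item~2, each finite disjunction of formulas over $P$ false at $v$ fails somewhere in $R(t)$.
In Item~3, each finite conjunction of members of $\tp(v)$ holds somewhere in $R(t)$.
Saturation gives $u$.
\end{proof}

A {\em modal formula}\/ is a formula $\nabla_{\alpha}\beta$, plain or not, whose main connective is in $\Sigma^{*}$.
Its atoms need not lie in $P$.
A set $Y\subseteq W$ is {\em admissible for $s$}\/ if every modal formula $\nabla_{\alpha}\beta$ that is triggered by $Y$, and whose subscript $\alpha$ holds at $s$, is active at $s$.
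For instance, $R(s)$ is admissible for $s$.

For $X\subseteq W\times W$, let $X_{1}$ and $X_{2}$ be its two projections.
A {\em link}\/ is a triple $(s_{1},s_{2},X)$ such that $s_{1}\approx s_{2}$, $X$ is included in $\simeq$, and $X_{i}$ is admissible for $s_{i}$ for $i=1,2$.

\section{Existence Properties}\label{existence}

We need three properties of links.
By symmetry, each implies its counterpart with the indices $1$ and $2$ exchanged.
\begin{description}
\item[(E1)] If $u_{1}\simeq u_{2}$ then there is a link $(u_{1},u_{2},X)$ such that, if $u_{1}\models\gamma$, then $X_{1}=R(u_{1})$ and $X_{2}=R(u_{2})$.
\item[(E2)] If $s_{1}\approx s_{2}$ and $t_{1}$ is above (below) $s_{1}$, then there is a link $(t_{1},t_{2},X)$ with $t_{2}$ above (below) $s_{2}$.
\item[(E3)] If $s_{1}\approx s_{2}$ and an upward (downward) formula $G=\nabla_{\alpha}\beta$ is active at $s_{1}$, then there is a link $(t_{1},t_{2},X)$ such that each $t_{i}$ is above (below) $s_{i}$, $t_{1}\models\alpha$ and $X_{1}$ triggers $G$.
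\end{description}

\begin{proposition}[Existence Properties with $\wD$ and $\wB$]\label{existence1}
If $\{\wD,\wB\}\subseteq\Sigma$ then {\rm(E1)--(E3)} hold.
\end{proposition}
\begin{proof}
We begin with a criterion for admissibility.

\begin{claim}\label{criterion}
Let $T$ be a set of worlds satisfying exactly the same formulas as $s$, and let $Y\subseteq R(T)$.
If $s\not\models\gamma$, or if $R(t)\subseteq Y$ for some $t\in T$, then $Y$ is admissible for $s$.
\end{claim}
\begin{proof}
Suppose $Y$ triggers $G=\nabla_{\alpha}\beta$ and $s\models\alpha$.
If $G$ is white, or if $Y$ includes $R(t)$ for some $t\in T$, then some member of $T$ is a witness of $G$.
So $G$ is active there, and hence at $s$.

Otherwise $G$ is black and $s\not\models\gamma$, so $G$ is plain.
If $\nabla=\bD$ then $s\not\models\sigma^{+}$, and a dead end above $s$ is a witness.
If $\nabla=\bB$ then $s\not\models\sigma^{-}$, and a dead end below $s$ is a witness.
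\end{proof}

For (E1), let $X$ be the set of $\simeq$-related pairs in $R(u_{1})\times R(u_{2})$.
The worlds $u_{1}$ and $u_{2}$ agree on $\gamma$.
If they refute it, Claim~\ref{criterion} applies.
If they satisfy it, they agree on $\dR\beta$ for all tests $\beta$ over $P$.
Saturation then gives $X_{i}=R(u_{i})$.

Properties (E2) and (E3) follow from the next claim, applied for (E3) to a witness $t_{1}$.

\begin{claim}
If $s_{1}\approx s_{2}$ and $t_{1}$ is above (below) $s_{1}$, then there is a link $(t_{1},t_{2},X)$ with $t_{2}$ above (below) $s_{2}$ and $X_{1}=R(t_{1})$.
\end{claim}
\begin{proof}
Suppose $t_{1}\geq s_{1}$.
Call the set of all formulas true at a world its {\em theory}, and consider the theories of the worlds $t\geq s_{2}$ with $t\approx t_{1}$.
There is at least one, by Proposition~\ref{order}.
By saturation, the union of a chain of these theories is included in one of them.
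By Zorn's Lemma, we may choose such a world $t_{2}$ with maximal theory.
Let
\[
T=\{t\geq t_{2}:t\approx t_{1}\},\qquad
X=\{(u,v)\in R(t_{1})\times R(T):u\simeq v\}.
\]
By heredity and maximality, all members of $T$ have the same theory as $t_{2}$.
Below, $\alpha$ ranges over the Boolean tests over $P$ true at $t_{1}$.

Let $u\in R(t_{1})$.
For each $\alpha$ and each test $\beta$ over $P$ true at $u$, the formula $\wB_{\alpha}\neg\beta$ is false at $t_{1}$, hence at $t_{2}$.
By saturation, some $t\in T$ satisfies $\dR\beta$ for all these $\beta$.
By saturation again, some $v\in R(t)$ satisfies $u\simeq v$.
Thus $X_{1}=R(t_{1})$, which is admissible for $t_{1}$.

If $t_{2}\not\models\gamma$ then $X_{2}$ is admissible for $t_{2}$ by Claim~\ref{criterion}.
Suppose that $t_{2}$, and therefore $t_{1}$, satisfies $\gamma$.
For each $\alpha$ and each test $\beta$ over $P$ true throughout $R(t_{1})$, the formula $\bD_{\alpha\wedge\gamma}\neg\beta$ is false at $t_{1}$, hence at $t_{2}$.
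Saturation gives $t\in T$ such that all these $\beta$ hold throughout $R(t)$.
By Proposition~\ref{successors}(1), $R(t)\subseteq X_{2}$, and Claim~\ref{criterion} applies again.

If $t_{1}\leq s_{1}$, reverse the preorder in this argument, choose a minimal theory, and use the true formulas $\wD_{\alpha}\beta$ and $\bB_{\alpha\wedge\gamma}\beta$ in place of the false formulas $\wB_{\alpha}\neg\beta$ and $\bD_{\alpha\wedge\gamma}\neg\beta$.
\end{proof}
\end{proof}

\begin{proposition}[Existence Properties without $\wB$]\label{existence2}
If $\wB\notin\Sigma$ then {\rm(E1)--(E3)} hold.
\end{proposition}
\begin{proof}
Here $\gamma=\bot$, and all white formulas have the form $\wD A$.
Let $U(t)=\dn R(\dn t)$ if $\wD\in\Sigma$, and $U(t)=W$ otherwise.
A white formula triggered by a subset of $U(t)$ is active at $t$.
Consequently,
\begin{center}
$(\dagger)$\quad if $R(t)\subseteq Y\subseteq U(t)$ then $Y$ is admissible for $t$.
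\end{center}
For $t_{1}\approx t_{2}$ and $Y\subseteq U(t_{1})$, let $X(Y)$ be the set of $\approx$-related pairs in $Y\times U(t_{2})$.
Its first projection is $Y$.
This is trivial if $\wD\notin\Sigma$.
If $\wD\in\Sigma$ and $u\in Y$, then $\wD A\in\tp(t_{1})=\tp(t_{2})$ for all $A\in\tp(u)$.
Saturation gives $v\in R(\dn t_{2})$ with $\tp(u)\subseteq\tp(v)$, and Proposition~\ref{order} gives a world below $v$ that is $\approx$-related to $u$.

By symmetry, the projections of $X(U(t_{1}))$ are $U(t_{1})$ and $U(t_{2})$.
So $(t_{1},t_{2},X(U(t_{1})))$ is a link by $(\dagger)$.
Together with Proposition~\ref{order}, this proves (E1), (E2), and (E3) for white formulas.

\begin{claim}\label{exact}
Let $t_{1}\approx t_{2}$.
If $\{\wD,\bD\}\not\subseteq\Sigma$ or $t_{1}\not\models\sigma^{+}$, then $(t_{1},t_{2},X(R(t_{1})))$ is a link.
\end{claim}
\begin{proof}
Let $X=X(R(t_{1}))$.
It remains to check the admissibility of $X_{2}$ for $t_{2}$ with respect to black formulas.

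Suppose $\bB\in\Sigma$ and $\bB B$ is false at $t_{2}$.
If $C$ is over $P$ and true throughout $R(t_{1})$, then $\bB C\in\tp(t_{2})$.
Saturation gives $t\leq t_{2}$ such that all these $C$ hold throughout $R(t)$.
Some $v\in R(t)$ refutes $B$.
By Propositions~\ref{successors}(2) and~\ref{order}, there are $u\in R(t_{1})$ and $v'\leq v$ with $u\approx v'$.
Then $v'$ belongs to $X_{2}$ and refutes $B$.
So $X_{2}$ does not trigger $\bB B$.

If $\bD\notin\Sigma$, there are no other black formulas.

Suppose $\bD\in\Sigma$ and $\wD\notin\Sigma$.
The other black formulas are then the plain formulas $\bD B$.
Let $\bD B$ be true at $t_{2}$.
If $C$ is over $P$ and false throughout $R(t_{1})$, then $\bD C\notin\tp(t_{2})$.
Saturation gives $t\geq t_{2}$ such that all these $C$ fail throughout $R(t)$.
Some $v\in R(t)$ satisfies $B$.
By Propositions~\ref{successors}(3) and~\ref{order}, there are $u\in R(t_{1})$ and $v'\geq v$ with $u\approx v'$.
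As $U(t_{2})=W$, the world $v'$ belongs to $X_{2}$.
So $X_{2}$ does not trigger $\bD B$.

Finally, suppose $\{\wD,\bD\}\subseteq\Sigma$.
Then $t_{1}$ and $t_{2}$ refute $\sigma^{+}$.
So all plain formulas $\bD B$ are active at $t_{2}$, and $t_{2}$ refutes the subscript of every modal formula that is not plain.
\end{proof}

Now let $G$ be a black formula as in (E3), with a witness $t_{1}$ on the required side of $s_{1}$.
By Claim~\ref{exact} and Proposition~\ref{order}, we may assume that $\{\wD,\bD\}\subseteq\Sigma$ and $t_{1}\models\sigma^{+}$.
Let $\alpha'$ range over the Boolean tests over $P$ true at $t_{1}$.

{\bf 1)} Suppose $G=\bD_{\alpha}D$, where $D$ is necessarily a formula.
For each $\alpha'$ and each formula $C$ over $P$ false throughout $R(t_{1})$, the formula $\bD_{\alpha'\wedge\sigma^{+}}C$ is false at $s_{1}$, hence at $s_{2}$.
Saturation gives $t_{2}\geq s_{2}$ with $t_{2}\approx t_{1}$ such that all these $C$ fail throughout $R(t_{2})$.
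Let $X=X(\dn R(t_{1}))$.
By Propositions~\ref{successors}(3) and~\ref{order}, $R(t_{2})\subseteq X_{2}$.
So $(t_{1},t_{2},X)$ is a link by $(\dagger)$.
Since $D$ is hereditary, $X_{1}=\dn R(t_{1})$ triggers $G$.

{\bf 2)} Suppose $G=\bB_{\alpha}\beta$.
If $t_{1}\not\models\sigma^{-}$ then $G$ is plain and a dead end below $t_{1}$ is another witness.
That witness refutes $\sigma^{+}$, so Claim~\ref{exact} applies to it.

Otherwise, for each $\alpha'$ and each Boolean test $\beta'$ over $P$ true throughout $R(t_{1})$, the formula $\bB_{\alpha'\wedge\sigma^{+}\wedge\sigma^{-}}\beta'$ is true at $s_{1}$, hence at $s_{2}$.
Saturation gives $t_{2}\leq s_{2}$ with $t_{2}\approx t_{1}$ such that all these $\beta'$ hold throughout $R(t_{2})$.
Let $X=X(R(t_{1}))$.
By Proposition~\ref{successors}(1), $R(t_{2})\subseteq X_{2}$.
So $(t_{1},t_{2},X)$ is a link by $(\dagger)$, and $X_{1}=R(t_{1})$ triggers $G$.
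\end{proof}

\section{Amalgamated Model Construction}\label{amalgam}

For each pair $u=(u_{1},u_{2})$ with $u_{1}\simeq u_{2}$, choose a link $\bar{u}$ as in (E1).
The {\em amalgamated frame}\/ has the links as its worlds, and
\begin{itemize}
\item $(s_{1},s_{2},X)\leq(t_{1},t_{2},X')$ iff $s_{1}\leq t_{1}$ and $s_{2}\leq t_{2}$,
\item the successors of $(s_{1},s_{2},X)$ are the links $\bar{u}$ with $u\in X$.
\end{itemize}
For $i=1,2$, let $M_{i}$ be the model on this frame in which an atom holds at $(s_{1},s_{2},X)$ iff it holds at $s_{i}$ in $M$.
The models $M_{1}$ and $M_{2}$ agree on $P$.

\begin{proposition}\label{truth}
Let $i\in\{1,2\}$.
\begin{enumerate}
\item A formula holds at $(s_{1},s_{2},X)$ in $M_{i}$ iff it holds at $s_{i}$ in $M$.
\item A test holds at $\bar{u}$ in $M_{i}$ iff it holds at $u_{i}$ in $M$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use simultaneous induction on formulas and tests, with all subscripts and all occurrences of $\gamma$ written out.
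Atoms and Boolean connectives are immediate.
For $\imp$ and $\coi$, use (E2) and the monotonicity of the projection to $s_{i}$.

Consider a test $\gamma\wedge\dR\beta$.
By induction, $\bar{u}$ and $u_{i}$ agree on $\gamma$.
If they satisfy it, the successors of $\bar{u}$ project onto $R(u_{i})$ by (E1), and the induction hypothesis for $\beta$ applies.

Consider a modal formula $G=\nabla_{\alpha}\beta$.
By induction, a link $(t_{1},t_{2},X')$ is a witness of $G$ in $M_{i}$ iff $t_{i}\models\alpha$ and $X'_{i}$ triggers $G$ in $M$.
Here Item~1 is applied to the formulas in $\alpha$, and Item~2 to $\beta$.
If such a link lies on the relevant side of $(s_{1},s_{2},X)$, then $G$ is active at $t_{i}$ by admissibility, and hence at $s_{i}$.
Conversely, if $G$ is active at $s_{i}$ then (E3) provides such a link.
\end{proof}

\begin{proposition}\label{positive}
For all $\Sigma\subseteq\Sigma_{4}$, the signature $\Sigma^{*}$ has the Craig property and the Beth property.
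\end{proposition}
\begin{proof}
Suppose $A\imp B$ has no interpolant, and let $P$ be the set of common atoms.
Let $\Gamma$ be the set of formulas $C$ over $P$ such that $A\imp C$ is valid.
By compactness, some world $s'$ of some model satisfies $\Gamma$ and refutes $B$.
No finite disjunction of formulas over $P$ false at $s'$ belongs to $\Gamma$.
By compactness again, some world $s$ of some model satisfies $A$ and refutes all these formulas.

Let $M$ be an $\omega$-saturated elementary extension of the disjoint union of the two models.
In $M$ we have $\tp(s)\subseteq\tp(s')$.
By Proposition~\ref{order} and (E2), there is a link $(s,t,X)$ with $t\leq s'$.
By Proposition~\ref{truth}, it satisfies $A$ in $M_{1}$ and refutes $B$ in $M_{2}$.
Evaluate the atoms of $A$ as in $M_{1}$ and the other atoms as in $M_{2}$.
Since these models agree on $P$, this refutes $A\imp B$.

For the Beth property, let $\Theta$ be over $P\cup\{q\}$, and suppose that no formula over $P$ defines $q$ in all models in which $\Theta$ is true.
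These models form an elementary class closed under disjoint unions.
The compactness argument can therefore be carried out within this class, with $A=B=q$.
It gives an $\omega$-saturated $M$ in which $\Theta$ is true, and a link satisfying $q$ in $M_{1}$ and refuting $q$ in $M_{2}$.
By Proposition~\ref{truth}, $\Theta$ is true in both models.
So $\Theta$ does not implicitly define $q$.
\end{proof}

\section{Minimality}\label{minimality}

We now show that interpolation forces every connective of Table~\ref{closure}.
There is nothing to prove unless $\Sigma$ includes a critical pair.
By duality, we assume in this section that either $\{\wD,\wB\}\subseteq\Sigma$, or $\Sigma$ is $\{\wD,\bD\}$ or $\{\wD,\bD,\bB\}$.

\subsection{Sparse models}

A frame, or a model on it, is {\em sparse}\/ if $\leq$ is antisymmetric, $R(W)$ is an antichain, and each world has at most one $R$-predecessor.

\begin{proposition}\label{sparse}
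Two formulas, in any signatures, that have the same truth set in all sparse models are equivalent.
\end{proposition}
\begin{proof}
It suffices to map a sparse frame onto any given frame by a bounded morphism.
We unravel.
Take as worlds the finite paths whose steps are labelled by $\leq$, $\geq$ or $R$ and follow the corresponding relation.
The successors of a path are its extensions by one $R$-step.
The preorder is generated by placing each path below its extensions by one $\leq$-step and above its extensions by one $\geq$-step.

The generating arcs orient the edges of a forest, so the preorder is antisymmetric.
Comparable paths agree up to and including their last $R$-step, so the paths ending in an $R$-step form an antichain.
Predecessors are unique.
Sending each path to its last world is a surjective bounded morphism.
\end{proof}

In a sparse model, $R(S)\cap R(S')=R(S\cap S')$, and antichains are convex.
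Given atoms $a,b$ and sets $Y,Z\subseteq R(W)$, to {\em mark $(Y,Z)$}\/ is to put $V(a)=\up Y$ and $V(b)=W\setminus\dn Z$.
Sparseness then gives
\begin{center}
$(\ddagger)$\quad $R(W)\cap V(a)=Y$,\qquad $R(W)\setminus V(b)=Z$,\qquad $V(a)\setminus V(b)=Y\cap Z$.
\end{center}

\subsection{Certificates}

Fix a finite set $P$ of atoms, and call the other atoms {\em auxiliary}.
In this section, tests are built from $\Sigma$-formulas.
A test {\em can be made true}\/ on a set $S$ if it holds throughout $S$ after a suitable change in the values of its auxiliary atoms.

Let $\varphi$ be a test over $P$.
A Boolean test $c$ is a {\em certificate of $\varphi$ for antichains (for convex sets)}\/ if
\begin{itemize}
\item in every model, every world satisfying $c$ satisfies $\varphi$,
\item in every sparse model, $c$ can be made true on any antichain (convex set) throughout which $\varphi$ holds.
\end{itemize}
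Different certificates will always use disjoint sets of auxiliary atoms.

Suppose $\beta$ has a certificate $c$ for antichains.
With new auxiliary atoms $a,b$, let
\[
N_{\beta}=\neg\wD\somedn(a\wedge\neg b\wedge\neg c).
\]
This Boolean test has two properties.
\begin{description}
\item[(N1)] In any model, if $t\models N_{\beta}$ then every successor of $t$ satisfying $a\wedge\neg b$ satisfies $\beta$.
\item[(N2)] In a sparse model, if we mark $(Y,Z)$ and $\beta$ holds throughout $Y\cap Z$, then $N_{\beta}$ can be made true everywhere without changing $a$ and $b$.
\end{description}
The first is immediate.
For the second, make $c$ true on the antichain $Y\cap Z$ and use $(\ddagger)$.

\begin{proposition}\label{static}
Suppose $\beta$ has a certificate for antichains.
In each line below whose connectives belong to $\Sigma$, the second column is a certificate of the first for convex sets.
\begin{center}
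\small
\begin{tabular}{|c|c|c|c|}
\hline
test&certificate&$Y$&$Z$\\
\hline
$\bR\beta$&$\wB a\wedge\neg\wD b\wedge N_{\beta}$&$R(\up S)$&$R(\dn S)$\\
$\sigma^{+}\wedge\dR\beta$&$\bD a\wedge\neg\wD b\wedge N_{\beta}$&$Q\cup R((\up S)\setminus S)$&$R(\dn S)$\\
$\sigma^{-}\wedge\dR\beta$&$\wB a\wedge\neg\bB b\wedge N_{\beta}$&$R(\up S)$&$Q\cup R((\dn S)\setminus S)$\\
\hline
\end{tabular}
\end{center}
\end{proposition}
\begin{proof}
By (N1), the second column implies the first in every model.
Let the first column hold throughout a convex set $S$ in a sparse model.
Let $Q$ be the set of worlds in $R(S)$ satisfying $\beta$, and mark $(Y,Z)$ as in the last two columns.
Since $\up S\cap\dn S=S$, we have $Y\cap Z=Q$ in each line.
So (N2) applies.

The conjuncts $\wB a$ and $\neg\wD b$, where present, hold on $S$ by $(\ddagger)$.
In the second line, each world of $S$ has a successor in $Q$, and each world of $(\up S)\setminus S$ has a successor because $\sigma^{+}$ holds on $S$.
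Hence $\bD a$ holds on $S$.
In the third line, each world of $\dn S$ likewise has a successor in $Z$, so $\neg\bB b$ holds on $S$.
\end{proof}

\begin{proposition}\label{alltests}
Every $\gamma$-test over $P$ has a certificate for antichains.
\end{proposition}
\begin{proof}
A Boolean test is its own certificate, which settles the case $\gamma=\bot$.
So let $\{\wD,\wB\}\subseteq\Sigma$.
Certificates for antichains combine under conjunction.
They also combine under disjunction, since subsets of antichains are antichains.

We now prove by induction that each $\gamma$-test and its negation have certificates.
The test $\gamma\wedge\dR\beta$ is a disjunction of tests covered by the last two lines of Proposition~\ref{static}.
Its negation $\neg\gamma\vee\bR\neg\beta$ is covered by the first line.
\end{proof}

\subsection{Forced interpolants}

\begin{proposition}\label{least}
For all $\Sigma\subseteq\Sigma_{4}$, if $\Sigma\preceq\Sigma'$ and $\Sigma'$ has the Craig property, then $\Sigma^{*}\preceq\Sigma'$.
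\end{proposition}
\begin{proof}
Let $G=\nabla_{\alpha}\beta$ be an entry of Table~\ref{closure}, where $\alpha$ now denotes the whole subscript, and let $P$ be its set of atoms.
It suffices to find a $\Sigma'$-formula equivalent to $G$.
A disjunction in the subscript splits $G$ into a conjunction or a disjunction.
So we may assume that $\alpha$ is a conjunction of formulas and negated formulas, and thus has a convex truth set.
If $G$ is black, we may also assume that one of the conjuncts is $\sigma^{+}$ and $\bD\in\Sigma$, or that one is $\sigma^{-}$ and $\{\wB,\bB\}\subseteq\Sigma$.

For a world $s$, let its {\em cone}\/ be $\up s$ if $G$ is upward and $\dn s$ if $G$ is downward.

\begin{claim}\label{inactive}
There is a Boolean test $c$ that holds at no witness of $G$ in any model, and that in a sparse model can be made true on the cone of any world where $G$ is not active.
\end{claim}
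\begin{proof}
The failure of $R(t)$ to trigger $G$ is expressed at $t$ by $\bR\neg\beta$, $\bR\beta$, $\dR\beta$ or $\dR\neg\beta$, according as $\nabla$ is $\wD$, $\wB$, $\bD$ or $\bB$.
In the last two cases, conjoin the conjunct $\sigma^{+}$ or $\sigma^{-}$ just mentioned.
By Propositions~\ref{static} and~\ref{alltests}, the resulting test has a certificate $c'$ for convex sets.
Let $c$ be $\alpha\rightarrow c'$.
It holds at no witness.
If a cone contains no witness, we can make $c'$ true on the convex set of its worlds satisfying $\alpha$.
\end{proof}

\begin{claim}\label{active}
There is a Boolean test $d$ that in any model holds only where $G$ is active, and that in a sparse model can be made true at any given witness $t$ of $G$.
\end{claim}
\begin{proof}
If $G$ is black and $\wB\in\Sigma$, take the conjunction of $\alpha$ with a certificate of $\bR\neg\beta$ (for $\bD$) or of $\bR\beta$ (for $\bB$).
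The other cases are listed below.
In the last two lines $\wB\notin\Sigma$, so $\alpha$ implies $\sigma^{-}$ in the third line and $\sigma^{+}$ in the fourth.
In the first two lines, $u$ is a successor of $t$ such that $\{u\}$ triggers $G$.
\begin{center}
\small
\begin{tabular}{|c|c|c|c|}
\hline
$G$&$d$&$Y$&$Z$\\
\hline
$\wD_{\alpha}\beta$&$\wD a\wedge\alldn(\wD a\rightarrow\alpha\wedge\neg\wD b\wedge N_{\beta})$&$\{u\}$&$R(\dn t)$\\
$\wB_{\alpha}\beta$&$\neg\wB b\wedge\allup(\neg\wB b\rightarrow\alpha\wedge\wB a\wedge N_{\neg\beta})$&$R(\up t)$&$\{u\}$\\
$\bB_{\alpha}\beta$&$\bB a\wedge\alldn(\bB a\rightarrow\alpha\wedge\neg\wD b\wedge N_{\beta})$&$R(t)$&$R(\dn t)$\\
$\bD_{\alpha}D$&$\neg\bD(b\vee D)\wedge\allup(\neg\bD(b\vee D)\rightarrow\alpha)$&$\emptyset$&$R(t)$\\
\hline
\end{tabular}
\end{center}
Let $H$ be $\wD a$, $\wB b$, $\bB a$ or $\bD(b\vee D)$ respectively, and let $\theta$ be the consequent of the displayed implication.
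The test $d$ says that $H$ is active, and that $\theta$ holds at every world of the cone where $H$ is active.

Suppose $d$ holds at a world of any model.
Its cone contains a witness $t'$ of $H$.
As $H$ is active at $t'$, we have $t'\models\theta$.
Then $t'$ is a witness of $G$, by (N1) in the first three lines and directly in the fourth.

Now let $t$ be a witness of $G$ in a sparse model.
Mark $(Y,Z)$, and apply (N2) in the first three lines.
By $(\ddagger)$, $t$ satisfies $\theta$ and is a witness of $H$.
No other world in the cone of $t$ is a witness of $H$.
In the first two lines, this is because $t$ is the only predecessor of $u$.
In the last two, every other world in the cone has a successor, and that successor lies outside $R(t)$.
By antisymmetry, $t$ is the only world in its cone where $H$ is active.
So $t\models d$.
\end{proof}

Choose $c$ and $d$ with disjoint auxiliary atoms, and define $\Sigma$-formulas $E,F$ by
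\[
(E,F)=
\begin{cases}
(\allup c,\ \allup\neg d)&\mbox{if $G$ is upward,}\\
(\somedn d,\ \somedn\neg c)&\mbox{if $G$ is downward.}
\end{cases}
\]
By Claims~\ref{inactive} and~\ref{active}, $E\imp G$ and $G\imp F$ are valid.
Hence $E\imp F$ has an interpolant $C\in\Fo(\Sigma')$, and $C$ is over $P$.

Let $s$ be a world of a sparse model.
If $s\models G$, the claims show that $E$ can be made true at $s$.
If $s\not\models G$, they show that $F$ can be made false at $s$.
Neither change affects $C$, so $s\models C$ iff $s\models G$.
By Proposition~\ref{sparse}, $C$ is equivalent to $G$.
\end{proof}

\section{Classification and decidability}\label{classification}

\begin{proposition}[Classification]\label{main}
Let $\Sigma\subseteq\Sigma_{4}$.
Over the class of all frames, $\Sigma^{*}$ is the $\preceq$-least signature above $\Sigma$ with the Craig property, and it has the Beth property.
Moreover:
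\begin{enumerate}
\item If $\Sigma$ is one of the eight sets including no critical pair, then $\Sigma^{*}=\Sigma$.
\item If $\Sigma$ is one of the three critical pairs, then $\Sigma$ has neither property.
Up to equivalence, $\Sigma^{*}$ adds two ternary connectives to $\{\wD,\wB\}$, and one binary connective to $\{\wD,\bD\}$ or $\{\wB,\bB\}$.
\item If $\Sigma$ is one of the five sets with at least three elements, then no signature of bounded arity above $\Sigma$ has either property.
In particular, $\Sigma^{*}$ is equivalent to no finite signature.
\end{enumerate}
\end{proposition}
\begin{proof}
By Propositions~\ref{finite}, \ref{pairs}, \ref{unbounded}, \ref{positive} and~\ref{least}.
\end{proof}

Replace each atom $p$ by its box along $\leq$, and spell out the truth conditions of the connectives.
This translates $\Sigma^{*}$-formulas effectively into the classical modal language of $\leq$, $\geq$ and $R$, and a formula is valid iff its translation is valid in all frames.

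\begin{proposition}
For all $\Sigma\subseteq\Sigma_{4}$, validity of $\Sigma^{*}$-formulas is decidable.
\end{proposition}
\begin{proof}
Suppose two decidable multimodal logics are determined by classes of frames closed under isomorphisms and disjoint unions.
Then their fusion is decidable, and is determined by the frames whose two reducts lie in these classes~\cite[Chapter~4]{GKWZ}.
Apply this to tense $\mathbf{S4}$, determined by all preorders, and to $\mathbf{K}$.
\end{proof}

Interpolation does not force all the hereditary operations of that classical language.

\begin{proposition}
No $\Sigma_{4}^{*}$-formula expresses that every world above satisfies $\bR p\vee\bR q$.
\end{proposition}
\begin{proof}
Let $\leq$ be the equivalence relation with classes $\{x_{1},x_{2}\}$, $\{y_{1},y_{2},y_{3}\}$, $\{u\}$ and $\{v\}$.
Let $u$ and $v$ be dead ends, with $V(p)=\{u\}$, $V(q)=\{v\}$ and all other atoms false everywhere.
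Put
\[
R(x_{1})=R(y_{1})=\{u\},\qquad R(x_{2})=R(y_{2})=\{v\},\qquad R(y_{3})=\{u,v\}.
\]
A modal formula triggered by $\{u,v\}$ is triggered by $\{u\}$ or by $\{v\}$.
By induction, the five worlds $x_{i}$ and $y_{j}$ therefore satisfy the same $\Sigma_{4}^{*}$-formulas.
The stated property holds at $x_{1}$ and fails at $y_{1}$.
\end{proof}

\section{Conclusion}

Our positive results concern the class of all frames and use dual implication.
The first example in Proposition~\ref{pairs} shows that interpolation also fails over forward and downward confluent frames.
The frames of Proposition~\ref{unbounded} satisfy neither condition.
We do not know whether finitely many connectives restore interpolation over these classes, or for $\mathbf{FIK}$ and $\mathbf{LIK}$.

Proposition~\ref{least} proves minimality for the Craig property only.
For the Beth property, we have shown that $\Sigma_{4}^{*}$ suffices and that bounded arity does not.
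Whether $\Sigma_{4}$ has a least extension with the Beth property remains open.

Finally, we have described the signatures $\Sigma^{*}$ semantically.
It would be useful to extend the Hilbert-style system of~\cite{BG} to them, and to have a calculus from which their interpolants can be extracted.

\end{document}
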